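# Transformerless realization of multiports up to an all-pass factor: conditions at zero and infinite frequency

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Bott-Duffin theorem removes transformers from one-port synthesis, at the price of additional energy storage elements. The theorem fails for two or more ports. We show that much of it is recovered if the scattering matrix may be multiplied by a scalar all-pass function, which changes no power gain and no relative phase. For a symmetric bounded-real rational matrix $S$ to have a resistor, inductor, capacitor (RLC) realization in this sense, $S(0)$ and $S(\infty)$ must belong to the set of scattering matrices of resistor networks. We prove that it is sufficient for them to lie in the interior of that set. For lossless $S$, we give an explicit necessary and sufficient condition for realization, in the same sense, by a balanced LC network. It involves only the value and first derivative of $S$ at zero and infinity. In particular, every passive reciprocal lumped multiport whose ports are each open or shorted at these two frequencies has an RLC realization up to an all-pass factor. The realizations are exact and introduce no additional loss. The number of energy storage elements required is unbounded, even among two-ports of McMillan degree two.

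**Index Terms**—Passive system, network synthesis, multiport, transformerless realization, scattering matrix, all-pass.

## I. Introduction

Every positive-real (PR) function is the impedance of a network of resistors, inductors and capacitors (an RLC network) [1]. The cost of avoiding transformers was studied by Hughes [2], following [3]. He proved that almost all biquadratic minimum functions require five energy storage elements, although their McMillan degree is two.

For multiports, existence is itself the problem. Every passive reciprocal lumped $n$-port can be realized with transformers [4], [5]. But an RLC network is a resistor network at each real $s>0$. It must therefore satisfy the constraints on resistive $n$-ports [6], [7] along an entire half-line, and no number of additional elements can relax them.

Classical results avoid this difficulty by prescribing less, or by restricting the network. Fialkow and Gerst characterized the realizable voltage ratios of a two-port, leaving the rest of its response free [8]. Fujisawa treated low-pass ladders [9], and Fialkow studied LC two-ports terminated in a resistor [10]. In distributed filter design, Kuroda's identities use redundant lengths of line at the ports to obtain realizable structures with the required insertion loss [11].

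This last idea is the closest to ours. We prescribe the entire scattering matrix $S$, apart from one scalar all-pass factor. This fixes the magnitude of every entry, the ratio of any two entries, and the power dissipated under every excitation, at all frequencies. Such a specification is natural for filters, multiplexers, couplers and matching networks.

Our starting point is the proof of [2, Lemma 14], which obtains an obstruction from the fact that each energy storage element is an open or short circuit at $s=0$ and $s=\infty$. An all-pass factor cannot remove an obstruction of this kind. We prove that, if $S(0)$ and $S(\infty)$ are interior points of the set realized by resistor networks, then an all-pass factor removes *every other* obstruction. This holds for any number of ports and any degree, and $S$ may be lossless at isolated frequencies, as a minimum function is. For lossless multiports, we solve the problem completely within the class of balanced networks. We know of no earlier results of either kind for general $n$. By the analogy in [12], they also apply to damper-spring-inerter networks without levers.

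The paper is organized as follows. Section II formulates the problem, and Section III states the results (principally Theorems 2 and 4). The lossless case is proved in Section IV and then used to prove the lossy case in Section V. Section VI shows that the interior hypothesis cannot simply be dropped, and that the degree does not bound the number of energy storage elements. Standard facts are collected in the Appendix as notes A1–A6.

We use the following notation. Rational matrices have real coefficients, $F^\sim(s):=F(-s)^T$, and $\|\cdot\|$ is the Euclidean or spectral norm. A rational matrix $S$ is *bounded-real* (BR) if $\|S(s)\|\le1$ for $\Re(s)>0$. It is *lossless* if also $S^\sim S=I$. A PR matrix $Y$ is lossless if $Y+Y^\sim=0$. An *all-pass function* is a scalar lossless BR function $b$ with $b(0)=b(\infty)=1$. A real symmetric matrix $M$ is *dominant* if $M_{ii}\ge\sum_{k\ne i}|M_{ik}|$ for all $i$. An L-path (resp., C-path) is a path consisting of inductors (resp., capacitors).

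## II. Scattering descriptions of RLC multiports

An RLC $n$-port is a finite network of positive resistors, inductors and capacitors, together with $n$ ordered pairs of vertices, called the terminals of the ports. Terminals may coincide, and each port is driven by its own floating source.

We fix arbitrary reference resistances $r_i>0$ and let $R:=\operatorname{diag}(r_1,\ldots,r_n)$. With $v$ and $i$ the port voltages and currents, the scattering matrix maps $R^{-1/2}v+R^{1/2}i$ to $R^{-1/2}v-R^{1/2}i$. It is symmetric and BR. When the admittance matrix $Y$ exists,

$$I+S=2(I+\hat Y)^{-1},\qquad \hat Y:=R^{1/2}YR^{1/2}. \tag{1}$$

We denote by $\mathcal R_n$ the set of scattering matrices of $n$-ports with no energy storage elements. Its interior is taken in the space of real symmetric matrices. The scattering matrix of an RLC $n$-port satisfies $S(\sigma)\in\mathcal R_n$ for all $0\le\sigma\le\infty$ (see A1).

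To illustrate, let $n=2$ and $R=I$. A resistor network amplifies neither voltage nor current [13]. Driving port 1 and terminating port 2 therefore gives

$$|M_{11}|+|M_{12}|\le1\quad\text{for all } M\in\mathcal R_2. \tag{2}$$

Now, for $\tau>0$, let

$$S_\tau(s):=I-\frac{\theta(s)}5\begin{bmatrix}1&2\\2&4\end{bmatrix},\qquad \theta(s):=\frac{2\tau s}{s^2+\tau s+1}. \tag{3}$$

This matrix is symmetric and lossless, with McMillan degree two. For $M=S_\tau(\sigma)$, the left-hand side of (2) is $1+\theta(\sigma)/5$. Thus (2) fails at every $0<\sigma<\infty$, and $S_\tau$ has no RLC realization. We will see that it does have one in the following sense.

**Definition 1.** A symmetric BR matrix $S$ is *realizable up to an all-pass factor* if $bS$ is the scattering matrix of an RLC $n$-port for some all-pass function $b$.

An $n$-port is *balanced* if its $2n$ terminals are distinct and it has a symmetry of order two which preserves element types and values and exchanges the two terminals of every port. The symmetric lattice is an example. The analysis of such networks is recalled in A2.

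## III. Realization up to an all-pass factor

Our first theorem reduces the problem to the resistive $n$-port problem at two frequencies, except on the boundary of $\mathcal R_n$.

**Theorem 2.** *Let $S$ be a symmetric BR $n\times n$ matrix.*

1. *If $S$ is realizable up to an all-pass factor, then $S(0),S(\infty)\in\mathcal R_n$.*
2. *If $S(0)$ and $S(\infty)$ lie in the interior of $\mathcal R_n$, then $S$ is realizable up to an all-pass factor.*
3. *If $S(0),S(\infty)\in\mathcal R_n$, then $tS$ is realizable up to an all-pass factor for every $0<t<1$.*

For example, the hypothesis of part 2 holds when $Y(0)$ and $Y(\infty)$ are finite and strictly dominant (see A2). Theorem 2 is proved at the end of Section V.

A lossless matrix never satisfies that hypothesis, and needs the following condition instead.

**Definition 3.** Let $S$ be symmetric and lossless. Consider a partition of the ports into sets $J_0,J_1,\ldots,J_p$, where $p\ge0$ and only $J_0$ may be empty. For $1\le k\le p$, let $\xi_k$ be a vector with entries $\pm1$ on $J_k$ and zero elsewhere. Let $\Pi$ be the orthogonal projection onto the span of $R^{-1/2}\xi_1,\ldots,R^{-1/2}\xi_p$. We say that $S$ satisfies the *junction condition at zero* if the partition and signs can be chosen so that

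(a) $S(0)=2\Pi-I$; and

(b) $(I-\Pi)S'(0)(I-\Pi)$ is block diagonal with respect to the partition.

It satisfies the *junction condition at infinity* if $S(1/s)$ satisfies the junction condition at zero.

Condition (a) says that, at $s=0$, the ports in $J_0$ are shorted and the ports in each other set are connected in parallel, with polarities $\xi_k$. A set consisting of one port is an open circuit. Condition (b) says that there is no mutual inductance between different sets. Neither condition is affected by an all-pass factor.

**Theorem 4.** *Let $S$ be symmetric and lossless. There is an all-pass function $b$ for which $bS$ is the scattering matrix of a balanced LC network if and only if $S$ satisfies the junction conditions at zero and infinity. In that case, the network can be chosen so that no L-path (resp., C-path) joins terminals from different sets of the partition at zero (resp., infinity).*

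The two partitions may be different. Theorem 4 and the next two corollaries are proved at the end of Section IV.

**Corollary 5.** *Let $S$ be symmetric and BR, and let $S(0)$ and $S(\infty)$ be diagonal with diagonal entries $\pm1$. Then $S$ is realizable up to an all-pass factor. If $S$ is lossless, no resistors are needed.*

**Corollary 6.** *A symmetric lossless $2\times2$ matrix $S$ is realizable up to an all-pass factor if and only if $S(0),S(\infty)\in\mathcal R_2$.*

Corollary 5 applies to (3). More generally, it applies to band-pass multiports whose ports are open or shorted at the two extreme frequencies, with no restriction at any other frequency. Our last theorem marks two limits to these results.

**Theorem 7.** *Let $R=I$.*

1. *There is a symmetric lossless $8\times8$ matrix $S$ with $S(0),S(\infty)\in\mathcal R_8$ which is not realizable up to an all-pass factor.*
2. *For $\tau>2$, every RLC realization of $S_\tau$ in (3) up to an all-pass factor contains more than $\frac17\ln(\tau/2)$ energy storage elements.*

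## IV. LC realizations of lossless multiports

The argument for Theorem 4 runs as follows. We choose $b$ so that the admittance of $bS$ has densely spaced poles on a long band of frequencies, and no others except at zero and infinity. An individual term of its Foster expansion generally needs a transformer. However, the residues in any narrow sub-band add up to an almost diagonal matrix, and Lemma 9 realizes these terms collectively. The junction conditions deal with the two remaining poles, by means of the next lemma.

**Lemma 8.** *Let $S$ be symmetric and lossless, and suppose its admittance exists. Then $\hat Y=\hat\Gamma/s+s\hat Y_1+O(s^3)$ near zero. With $\Pi$ the orthogonal projection onto $\ker\hat\Gamma$, and $\hat\Gamma^+$ the pseudo-inverse,*

$$S(0)=2\Pi-I,\quad (I-\Pi)S'(0)(I-\Pi)=2\hat\Gamma^+,\quad \Pi S'(0)\Pi=-2\Pi\hat Y_1\Pi.$$

*Proof.* The expansion holds because $\hat Y$ is odd and PR. Partition $I+\hat Y$ according to $\ker\hat\Gamma\oplus\operatorname{im}\hat\Gamma$. Block inversion gives

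$$(I+\hat Y)^{-1}=\Pi-s\Pi\hat Y_1\Pi+s\hat\Gamma^++O(s^2),$$

and the result follows from (1). ∎

**Lemma 9.** *There is a $\gamma>1$, depending only on $n$ and $R$, with the following property. Let $\mu_1,\mu_2,\ldots$ be finitely supported measures on $[1/\gamma,\gamma]$, with real positive semidefinite $n\times n$ values. Suppose they converge weakly to $\phi(\omega)R^{-1}d\omega$, where $\phi\ge0$ is continuous and not identically zero. Then, for all sufficiently large $m$,*

$$\int\frac{s}{s^2+\omega^2}\,d\mu_m(\omega) \tag{4}$$

*is the admittance of a balanced LC network in which no two terminals are joined by an L-path or a C-path.*

*Proof.* Write $\mu_m$ as a sum of masses $d_kd_k^T$ at points $\omega_k$, with repetitions allowed. Let $D$ have rows $d_k^T$, and let $T:=\operatorname{diag}(\omega_k^{-2})$. Then (4) equals

$$sD^TT(I+s^2T)^{-1}D, \tag{5}$$

and $\|T-I\|\le\epsilon:=\gamma^2-1$.

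**Step 1: splitting $D$.** We show that, for large $m$, we can write $D=A+B$ where

$$A^TB=0,\quad A^TTB=0,\quad A^TA\text{ and }B^TTB\text{ are diagonal}. \tag{6}$$

Choose $\omega_*$ so that $\phi$ has the same integral $\beta>0$ on each side of it. Obtain $A_0$ from $D$ by setting to zero the rows with $\omega_k\ge\omega_*$, and let $B_0:=D-A_0$. Put

$$K:=\begin{bmatrix}A_0&TA_0&B_0&TB_0\end{bmatrix},\qquad A:=A_0+KX,\qquad B:=B_0-KX,$$

where $X\in\mathbb R^{4n\times n}$ is to be found.

The conditions (6) are polynomial equations in $X$ and the entries of $K^TK$ and $K^TTK$. These two matrices have fixed size and converge as $m\to\infty$, since their entries are moments of $\mu_m$ on the two sides of $\omega_*$. At their limiting values, $X=0$ is a solution, because the limit measure is diagonal. Moreover, the limit of $K^TK$ is nonsingular, because $1$ and $\omega^{-2}$ are linearly independent in $L^2(\phi\,d\omega)$ on each side of $\omega_*$.

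Write $K^TKX=\operatorname{col}(X_1,X_2,X_3,X_4)$. The terms linear in $X$ of the four matrices in (6) are, respectively,

$$X_3^T-X_1,\qquad X_4^T-X_2,\qquad X_1+X_1^T,\qquad -X_4-X_4^T.$$

Choosing first $X_1,X_4$ and then $X_3,X_2$, we see that the derivative of the equations with respect to $X$ is surjective at the limit. The implicit function theorem gives solutions for all large $m$, with $X\to0$.

Denote the columns of $A$ and $B$ by $A_i$ and $B_i$ ($1\le i\le n$). Both $\|A_i\|^2$ and $\|B_i\|^2$ tend to $\beta/r_i$. So, for large $m$, these $2n$ vectors are nonzero, and the ratios of their norms are bounded by a constant depending only on $R$. By (6), they are linearly independent.

**Step 2: a basis with dominant Gram matrices.** We use the block Lanczos construction [14]. Let $\mathcal L_0$ be the span of the $A_i$ and $B_i$. Let $\mathcal L_{k+1}$ be the orthogonal complement of $\mathcal L_0+\cdots+\mathcal L_k$ in $\mathcal L_0+\cdots+\mathcal L_k+T\mathcal L_k$. Each $\mathcal L_k$ has dimension at most $2n$, and their sum $\mathcal L$ is $T$-invariant. Since $T$ is symmetric, $T\mathcal L_k$ is orthogonal to $\mathcal L_l$ whenever $|k-l|>1$.

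Take the basis $A_i/\|A_i\|$, $B_i/\|B_i\|$ of $\mathcal L_0$, and an orthonormal basis of each other $\mathcal L_k$. Distinct vectors in this list are orthogonal, except that

$$|B_i^TB_l|=|B_i^T(I-T)B_l|\le\epsilon\|B_i\|\|B_l\|\qquad(i\ne l).$$

Replace each basis vector $q$ of $\mathcal L_1$ by

$$q-\sum_i\frac{q^TTB_i}{B_i^TTB_i}B_i.$$

As $q^TTB_i=q^T(T-I)B_i$, this changes $q$ by $O(\epsilon)$. Here the implied constants depend only on $n$. Denote the basis vectors arising from $\mathcal L_1,\mathcal L_2,\ldots$ by $q_1,q_2,\ldots$. They satisfy

$$q_k^TA_i=0,\qquad q_k^TTB_i=0. \tag{7}$$

Consider the Gram matrices of our basis of $\mathcal L$ for the inner products $x^Ty$ and $x^TTy$. Each differs from the identity by $O(\epsilon)$ entrywise, and each has at most $6n$ nonzero entries in a row. Now rescale the basis so that it contains $A_i$ and $B_i$ themselves, and multiply every $q_k$ by $\|A_1\|$. The ratios of the scale factors are bounded in terms of $R$. Hence both Gram matrices are dominant, provided $\gamma$ was chosen close enough to $1$ in terms of $n$ and $R$ alone.

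**Step 3: the network.** For $x=\sum\alpha_iA_i+\sum\beta_iB_i+\sum u_kq_k\in\mathcal L$, consider

$$\frac1s(x-Av)^T(x-Av)+s(x+Bv)^TT(x+Bv). \tag{8}$$

Write $\|y\|_T^2:=y^TTy$. By (6) and (7), the coefficients of $1/s$ and $s$ are

$$\sum_i\|A_i\|^2(\alpha_i-v_i)^2+\Big\|\sum_i\beta_iB_i+\sum_ku_kq_k\Big\|^2,$$

$$\sum_i\|B_i\|_T^2(\beta_i+v_i)^2+\Big\|\sum_i\alpha_iA_i+\sum_ku_kq_k\Big\|_T^2.$$

By Step 2, both are dominant forms in $(v,\alpha,\beta,u)$. So (8) is the differential form of a balanced LC network with port voltages $v$ (see A2). Each terminal meets one inductor, whose other end meets no further inductor. The same is true of the capacitors, which proves the assertion about paths.

Finally, for $s>0$, the minimum of (8) over $x$ is attained when $x+Bv=(I+s^2T)^{-1}Dv$, and this $x$ lies in $\mathcal L$. The minimum is the quadratic form of (5), so the admittance is (4). ∎

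*Proof of Theorem 4.* **Necessity.** Let $bS$ be realized by a balanced LC network with admittance $Y$, and let $\Gamma:=\lim_{s\to0}sY(s)$. By A1 and A2, $\Gamma$ is obtained from the dominant inductor form by minimizing over the internal variables. So $\Gamma$ is dominant (see A3).

Decompose $\Gamma$ into irreducible diagonal blocks. By A3, each block is either nonsingular or has a kernel spanned by a vector of signs. Let $J_0$ be the union of the blocks of the first kind, and let $J_1,\ldots,J_p$ be the others. Lemma 8 gives the junction condition at zero for $bS$, and hence for $S$. Replacing $s$ by $1/s$ gives the condition at infinity.

**Sufficiency, Step 1: the all-pass function.** Let $\Omega:=\mathbb C\setminus\{j\omega:\omega\in\mathbb R,\ |\omega|\ge1\}$. The equation $\lambda=2\chi/(1-\chi^2)$ defines a conformal map $\chi(\lambda)$ from $\Omega$ onto the unit disc. Let $\rho:=(1-\chi)/(1+\chi)$, so that

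$$\frac{1-\rho^2}{2\rho}=\lambda,\qquad\frac{1+\rho^2}{2\rho}=\sqrt{1+\lambda^2}. \tag{9}$$

In the right half plane $|\rho|<1$, and so $\rho\to0$ as $\lambda\to\infty$ there.

Define $\chi_0:=0$ and $\chi_{\nu+1}:=1/(2/\lambda+\chi_\nu)$. These are lossless PR functions which vanish at zero. By induction,

$$\chi_\nu=\chi\,\frac{1-(-\chi^2)^\nu}{1-(-\chi^2)^{\nu+1}}.$$

Hence $\rho_\nu:=(1-\chi_\nu)/(1+\chi_\nu)$ tends to $\rho$ locally uniformly on $\Omega$.

With $\gamma$ as in Lemma 9, let

$$\lambda_m(s):=\frac{\gamma^ms}{1+s^2},\qquad b_m(s):=\rho_{\nu(m)}(\lambda_m(s)).$$

Here $\nu(m)\ge m$ is chosen so that $|\rho_{\nu(m)}-\rho|\le1/m$ on the compact set

$$\{\lambda_m(\gamma^ks):\ k\in\mathbb Z,\ |k|\le m,\ |s-1|\le\tfrac12\}. \tag{10}$$

Then $b_m$ is a nonconstant all-pass function and $b_m(1/s)=b_m(s)$. Since $|b_m|<1$ in the open right half plane, $b_mS$ has an admittance. Its Foster expansion is

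$$Y_m(s)=\frac{\Gamma_m}s+sC_m+\int_0^\infty\frac{s}{s^2+\omega^2}\,d\mu_m(\omega), \tag{11}$$

with $\mu_m$ finitely supported in $(0,\infty)$. We show that $Y_m$ has the required realization for large $m$.

**Step 2: the poles at zero and infinity.** Locally uniformly on $\Omega$, we have $(b_mS)(\gamma^{-m}s)\to\rho(s)S(0)$. Now

$$\det(I+\rho S(0))=(1+\rho)^p(1-\rho)^{n-p}$$

has exactly $n-p$ zeros in $\Omega$, all at the origin. Also, $\det(I+b_mS)$ has at least $n-p$ zeros at the origin, because $I+S(0)$ has rank $p$. By Hurwitz's theorem, for large $m$ it has no other zeros with $|s|\le\gamma^{-m-1}$. Thus $\mu_m$ has no mass in $(0,\gamma^{-m-1}]$.

From (1), (9) and $S(0)^2=I$, we also obtain

$$Y_m(\gamma^{-m}s)\to\frac{\sqrt{1+s^2}}{s}R^{-1}-\frac1sR^{-1/2}S(0)R^{-1/2}, \tag{12}$$

locally uniformly on $\Omega\setminus\{0\}$. Integrating around $|s|=1/\gamma$ gives

$$\gamma^m\Gamma_m\to2R^{-1/2}(I-\Pi)R^{-1/2}. \tag{13}$$

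By Lemma 8 and the junction condition, $\Gamma_m$ is block diagonal, and $\Gamma_m\xi_k=0$ for $1\le k\le p$. On $J_0$, the limit in (13) is a positive diagonal matrix, so this block of $\Gamma_m$ is dominant for large $m$. On $J_k$ with $k\ge1$, the off-diagonal entry $(i,l)$ of the limit is nonzero, with the sign of $-(\xi_k)_i(\xi_k)_l$. The same is true of $\Gamma_m$ for large $m$. The equation $\Gamma_m\xi_k=0$ then says that this block is dominant, with equality in every row.

So $\Gamma_m/s$ is realized by a balanced network of inductors which never joins different sets of the partition. Replacing $s$ by $1/s$ gives the corresponding result for $sC_m$, and shows that $\mu_m$ has no mass in $[\gamma^{m+1},\infty)$.

**Step 3: the remaining poles.** The support of $\mu_m$ is now covered by the disjoint intervals

$$[\gamma^{k-1},\gamma^{k+1}),\qquad k=-m,-m+2,\ldots,m.$$

We claim that, for large $m$, the contribution of every one of these intervals to (11) has a realization of the kind described in Lemma 9.

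Suppose not. Then there is a sequence $m\to\infty$ with a failing index $k=k(m)$ for each $m$. After passing to a subsequence, one of three cases holds. In each case, $Y_m(\gamma^ks)$ converges on the disc $|s-1|\le\frac12$.

(i) $m+k=l$ is constant. By (12) and A5, the limit has the measure $\phi(\omega)R^{-1}d\omega$ on $(0,\infty)$, where
$$\phi(\omega)=\tfrac2\pi\sqrt{\max(0,\,1-\gamma^{-2l}\omega^{-2})}.$$

(ii) $m-k=l$ is constant. The counterpart of (12) at infinity gives the same conclusion with
$$\phi(\omega)=\tfrac2\pi\sqrt{\max(0,\,1-\gamma^{-2l}\omega^{2})}.$$

(iii) Both $m+k$ and $m-k$ tend to infinity. Then $\lambda_m(\gamma^ks)\to\infty$, so $b_m(\gamma^ks)\to0$ by the choice of $\nu(m)$ in (10). The limit is $R^{-1}$, and $\phi=2/\pi$.

In each case, $\phi$ is continuous and not identically zero on $[1/\gamma,\gamma]$. By A5, the measures of $Y_m(\gamma^ks)$, restricted to $[1/\gamma,\gamma)$, satisfy the hypothesis of Lemma 9. Frequency scaling only changes element values, so the interval with index $k(m)$ has the required realization for large $m$. This contradiction proves the claim.

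For one sufficiently large $m$, connect the networks of Steps 2 and 3 in parallel. The result is balanced, has admittance $Y_m$ (see A2), and has the stated property of L-paths and C-paths. ∎

*Proof of Corollary 5.* First let $S$ be lossless. At each of zero and infinity, take $J_0$ to be the ports with diagonal entry $-1$, and let the other sets be single ports. Condition (b) is automatic because $I-\Pi$ is supported on $J_0$. So Theorem 4 applies.

In general, $S$ is the upper left block of a symmetric lossless matrix $\Sigma$ (see A6). Since $S(0)$ and $S(\infty)$ are orthogonal,

$$\Sigma(0)=\operatorname{diag}(S(0),M_0),\qquad\Sigma(\infty)=\operatorname{diag}(S(\infty),M_\infty),$$

with $M_0$ and $M_\infty$ symmetric and orthogonal. Choose orthogonal $Q_0$ and $Q_\infty$ such that $Q_0^TM_0Q_0$ and $Q_\infty^TM_\infty Q_\infty$ are diagonal. Write $Q_0^TQ_\infty$ as a product of reflections $I-2x_kx_k^T$, and set

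$$Q(s):=Q_0\prod_k\Big(I-\frac{2s}{s+1}x_kx_k^T\Big).$$

Then $Q$ is lossless, $Q(0)=Q_0$ and $Q(\infty)=Q_\infty$. The first case applies to $\operatorname{diag}(I,Q)^T\,\Sigma\,\operatorname{diag}(I,Q)$. Terminating the additional ports in their reference resistances gives $bS$. ∎

*Proof of Corollary 6.* Necessity follows from A1. Conversely, $S(0)$ is an orthogonal matrix in $\mathcal R_2$, so by A4 it is realized with no elements at all. Thus either each port is open or shorted, or the two ports are connected in parallel with some polarity. This gives (a). Condition (b) holds because $I-\Pi$ is supported on a single set of the partition. The same is true at infinity, and Theorem 4 applies. ∎

## V. RLC realizations of lossy multiports

To prove Theorem 2, we construct an auxiliary network which agrees with $S$ to high order at zero and infinity. A lossless network from Theorem 4 passes the incident waves to it near those frequencies, and supplies the correction elsewhere. The auxiliary network need not be balanced, so connecting the two produces common-mode currents. We make the resulting load small, and then cancel it exactly.

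A *complete network* has $2n$ distinct terminals, no other vertices, and a resistor between every two terminals. With $u$ the terminal potentials, we write $E^Tu$ for the port voltages, and $F^Tu$ for the vector of mean potentials of the $n$ ports.

**Lemma 10.** *For a real symmetric matrix $M$, the following are equivalent: (i) $M$ is in the interior of $\mathcal R_n$; (ii) $M=tM_0$ for some $M_0\in\mathcal R_n$ and $0<t<1$; (iii) $M$ is the scattering matrix of a complete network.*

*Proof.* Clearly (i) implies (ii).

Given (ii), attach a matched balanced attenuator with transmission $a:=\sqrt t$ to each port of a realization of $M_0$. At port $i$, use the differential form $w(v-u)^2+w(v'-u)^2+w'u^2$, where

$$1/w=r_i\frac{1-a}{1+a},\qquad 1/w'=r_i\frac{2a}{1-a^2}.$$

The two new terminals of each port now lie in one connected component. Join the components by a tree of resistors attached at internal vertices. These resistors carry no current. The internal vertices then form a connected network to which every terminal is attached, so eliminating them leaves a positive conductance between every two terminals. This proves (iii).

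Given (iii), let $\Lambda$ be the nodal conductance matrix. For every sufficiently small symmetric $X$, the matrix $\Lambda+EXE^T$ also describes a complete network, and its port admittance exceeds the original by $X$. This proves (i). ∎

**Lemma 11.** *Let $S$ be symmetric and BR, with $S(0)$ and $S(\infty)$ in the interior of $\mathcal R_n$. There is a symmetric rational $2n\times2n$ matrix $\Lambda(s)$, with zero row sums, such that:*

1. *for some $\eta>0$, the function $-\Lambda_{kl}-\eta$ is PR whenever $k\ne l$;*
2. *the $n$-port with nodal admittance $\Lambda$ has a scattering matrix $S_a$ satisfying $S-S_a=O(s^4)$ at zero and $S-S_a=O(s^{-4})$ at infinity.*

*Proof.* Let $\Lambda_0$ describe a complete network for $S(0)$. The admittance $Y$ of $S$ is analytic at zero, and

$$\Lambda_0+E(Y(s)-Y(0))E^T$$

has port admittance $Y(s)$. Among symmetric matrices with zero row sums near $\Lambda_0$, the port admittance depends analytically on the nodal matrix. So it suffices to match the off-diagonal entries of this expression to third order, and to do likewise at infinity.

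We thus need a function with positive real part, bounded away from zero, which has prescribed third-order expansions at zero and infinity. The prescribed constant terms $g_0$ and $g_\infty$ are positive. Start with $(g_0+g_\infty s)/(1+s)$, whose real part is at least $\min(g_0,g_\infty)$ in the right half plane. For $k=1,2,3$ in turn, add a term

$$\frac{a_ks^k}{(1+s/\delta_k)^7}$$

to correct the coefficient of $s^k$. This term is $O(s^{-4})$ at infinity. Its modulus in the right half plane is at most $|a_k|\delta_k^k$, which we make as small as required by choosing $\delta_k>0$ after $a_k$. Then do the same with $1/s$ in place of $s$. ∎

**Lemma 12.** *Let $S$ and $S_a$ be as in Lemma 11. There is a rational $4n\times4n$ matrix $U$ with $U^\sim U=I$, with $U=I+O(s^2)$ at zero and $U=I+O(s^{-2})$ at infinity, whose first $n$ columns $U_1$ satisfy*

$$U_1^T\operatorname{diag}(S_a,I,-I,0)\,U_1=S. \tag{14}$$

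*Proof.* Let $\Delta:=\det(I-S^\sim S)$. This function is even, and $0\le\Delta\le2(1-\|S\|)$ on the imaginary axis. By Lemma 10, $S(0)$ and $S(\infty)$ are strict contractions, so $\Delta(0),\Delta(\infty)>0$.

By Lemma 11, there is a positive multiple $e(s)$ of $s^4/(1+s^8)$ such that $\|S-S_a\|\le e$ on the imaginary axis. Let $f:=\Delta/(\Delta+e)$. Then $f$ is even, and $0\le f\le1$ on the axis. There,

$$(1-f^2)(1-\|S\|)\ge\frac{2e\Delta}{(\Delta+e)^2}\cdot\frac\Delta2=f^2e,$$

and therefore

$$\|S-f^2S_a\|\le(1-f^2)\|S\|+f^2e\le1-f^2. \tag{15}$$

By A6, there is a rational $h$ with $h^\sim h=1-f^2$. At zero, $1-f=O(s^4)$ and so $h=O(s^2)$, and similarly at infinity. By (15), the symmetric matrix $H:=(S-f^2S_a)/h^2$ has norm at most one on the axis. Choose a rational $n\times n$ matrix $W$ with $W^\sim W=I-H^\sim H$, and let

$$V:=\operatorname{col}\Big(\frac{I+H}2,\ \frac{I-H}2,\ \frac W{\sqrt2}\Big).$$

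Then $V^\sim V=I$ and $V^T\operatorname{diag}(I,-I,0)V=H$. Now form the unitary dilation

$$U:=\begin{bmatrix}fI&-h^\sim V^\sim\\ hV&I-(1-f)VV^\sim\end{bmatrix}.$$

Multiplying out gives $U^\sim U=I$. The stated expansions hold because $V$ is bounded on the axis. The left-hand side of (14) is $f^2S_a+h^2H=S$. ∎

The next lemma provides a common-mode choke which contains no coupled coils and is lossless for the differential mode.

**Lemma 13.** *Let $Y_c$ be a symmetric lossless PR $n\times n$ matrix which vanishes at zero and infinity, and let $\eta>0$. There is a balanced RLC two-port such that:*

1. *its scattering matrix, for unit reference resistances, is $\left[\begin{smallmatrix}0&c\\c&0\end{smallmatrix}\right]$, where $c$ is a nonconstant all-pass function;*
2. *in the common mode, it is an impedance $z$ between its two ends, and $Y_z:=Y_c(I+zRY_c)^{-1}$ satisfies $\|Y_z\|\le\eta$ in the closed right half plane.*

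*Proof.* Consider the balanced bridged-T section with port voltages $v,v'$ and differential form

$$\frac{(v-v')^2}{2s}+s(v-u)^2+s(v'-u)^2+\frac{2u^2}s.$$

Its admittance per port is $s/(1+s^2)$ when $v=v'$, and the reciprocal of this when $v=-v'$. So it is matched, with transmission $(s^2-s+1)/(s^2+s+1)$. Realize the last term by two equal inductors in series, whose common vertex is fixed by the symmetry. Cascade two such sections, and join their two fixed vertices by a resistor. This resistor has no effect on the differential mode.

Let $z_0$ be the common-mode impedance of the result. By the end-to-end symmetry, $z_0/2$ is the impedance of an inductor in parallel with a branch of the form

$$\frac1{sC}+\Big(sC+\frac1{sL+r}\Big)^{-1},\qquad L,C,r>0.$$

Hence $z_0(j\omega)$ is finite with positive real part for all $0<\omega<\infty$, and $z_0$ vanishes at zero and infinity. It follows that

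$$a:=\min_{1\le\omega\le2}\Re(z_0(j\omega))>0,\qquad M:=\sup_{\omega>0}\sum_{k\in\mathbb Z}|z_0(2^kj\omega)|<\infty.$$

Cascading frequency-scaled copies gives a network satisfying part 1, with

$$z(s)=l\sum_{|k|\le K}z_0(2^ks)$$

for any positive integers $l$ and $K$. Here $|z(j\omega)|\le lM$ for all $\omega$, and $\Re(z(j\omega))\ge la$ for $2^{-K}\le\omega\le2^K$.

To prove part 2, we may assume $R=I$, after a congruence and a change of $\eta$. Away from its poles, $Y_c(j\omega)$ is $j$ times a real symmetric matrix. So $Y_z(j\omega)$ is normal, with eigenvalues $j\beta/(1+j\beta z)$, where $j\beta$ ranges over the eigenvalues of $Y_c(j\omega)$. Their moduli are at most $1/\Re(z)$, and also at most $2|\beta|$ when $|\beta z|\le\frac12$.

First choose $l$ with $la\ge1/\eta$. Then choose $K$ so that

$$\|Y_c(j\omega)\|\le\min\Big(\frac\eta2,\frac1{2lM}\Big)$$

for all positive $\omega$ outside $[2^{-K},2^K]$. Then $\|Y_z\|\le\eta$ on the imaginary axis. Since $Y_z$ is PR, the maximum principle gives the bound in the right half plane. ∎

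*Proof of Theorem 2.* Part 1 follows from A1, since $b(0)=b(\infty)=1$. Part 3 follows from part 2 and Lemma 10. To prove part 2, take $\Lambda$, $\eta$, $S_a$ and $U$ from Lemmas 11 and 12.

**Step 1: the lossless network.** The matrix $U$ has no poles on the imaginary axis or at infinity. So there is an all-pass function $b_0$ for which

$$\Sigma:=b_0\begin{bmatrix}0&U^T\\U&0\end{bmatrix}$$

is BR. It is also symmetric and lossless. Call its first $4n$ ports *outer* and the others *inner*, and divide each collection into four groups of $n$. Give the first outer group and the first inner group the reference matrix $R$, and give all other ports unit references.

By the expansions in Lemma 12, $\Sigma$ satisfies both junction conditions. In each partition, $J_0$ is empty and every other set consists of an outer port and the corresponding inner port. Theorem 4 gives a balanced LC network $N_0$ with scattering matrix $b\left[\begin{smallmatrix}0&U^T\\U&0\end{smallmatrix}\right]$, where $b$ is an all-pass function. No L-path or C-path in $N_0$ joins two different inner ports.

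**Step 2: the common-mode load.** Hold both terminals of the $i$th port of the first inner group at potential $\kappa_i$, and leave all other terminals of $N_0$ free. Let $\kappa^TY_c\kappa$ be the minimum of the network's form under these constraints (see A1). Then $Y_c$ is the nodal admittance of an LC network reduced to $n$ terminals. So it is symmetric, lossless and PR, with zero row sums.

Assign the potential $\kappa_i$ to the terminals of the $i$th of these ports and to all vertices joined to them by L-paths. Assign zero to all other vertices. This is consistent by Step 1, and it puts no voltage across any inductor. Hence $Y_c(\sigma)=O(\sigma)$ as $\sigma\to0$. Using C-paths instead gives $Y_c(\infty)=0$.

Apply Lemma 13 to $Y_c$ and $\eta$. Attach a copy of the resulting two-port, with its impedances multiplied by $r_i$, to the $i$th port of the first inner group. The common-mode admittance at the free ends of these copies is $Y_z$. This is symmetric and has zero row sums.

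**Step 3: the terminations.** Terminate each port of the second inner group in an LC one-port with reflection coefficient $c^2$, and each port of the third inner group in one with reflection coefficient $-c^2$. These exist by Foster's theorem. Terminate the fourth inner group and the last three outer groups in unit resistors.

Each termination is a one-port between two terminals which the symmetry exchanges. It has no voltage across it in the common mode, so $Y_z$ is unchanged.

**Step 4: cancellation of the load.** The matrix

$$\tilde\Lambda:=\Lambda-FY_zF^T$$

is symmetric with zero row sums. Each entry of $FY_zF^T$ is one quarter of an entry of $Y_z$. So, by Lemmas 11 and 13, $-\tilde\Lambda_{kl}$ is PR whenever $k\ne l$. Between each two of the $2n$ free terminals from Step 2, connect a Bott-Duffin network with the corresponding admittance $-\tilde\Lambda_{kl}$. This completes an RLC network $N$, whose ports are the first outer group.

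Let $u$ be the potentials of those $2n$ terminals, and let $v$ be the port voltages of $N$. For $s>0$, minimize the form of $N$ over all other variables. By A2, the result is

$$\mathcal E_d(v,E^Tu)+u^TFY_zF^Tu+u^T\tilde\Lambda u=\mathcal E_d(v,E^Tu)+u^T\Lambda u,$$

where $\mathcal E_d$ is the differential form of the network from Steps 1–3, reduced to its ports. Thus $N$ has the same response as the ideal port-to-port connection of that network to the $n$-port $S_a$.

In this connection, the inner ports of $N_0$ see the scattering matrix $c^2\operatorname{diag}(S_a,I,-I,0)$, and the last three outer groups are matched. By (14), the scattering matrix of $N$ is $b^2c^2S$. ∎

## VI. Boundary points and numbers of energy storage elements

*Proof of Theorem 7.* **Part 1.** Orient the eight edges of the wheel graph with four spokes. Let $\mathcal V\subset\mathbb R^8$ be the space of edge voltages arising from vertex potentials, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. Let $u_1$ and $u_2$ be the potentials of two non-adjacent vertices, and choose $x$ with $x^Tv=u_1-u_2$ on $\mathcal V$. For small $\delta>0$, let

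$$Y(s):=\frac{I-\Pi}s+s(I-\delta xx^T).$$

Its scattering matrix is lossless, with $S(0)=2\Pi-I$ and $S(\infty)=-I$. Both belong to $\mathcal R_8$: the first is obtained by placing the ports along the edges of the wheel, and the second by shorting them.

Suppose $bS$ has an RLC realization, with admittance $Y_b$. By A4, we may assume it has no resistors. After the inductors are shorted, the ports form a graph whose space of edge voltages is $\mathcal V$ (see A1). The wheel is 3-connected, so this graph is the wheel, by Whitney's theorem (see A6).

For $v\in\mathcal V$, the limit of $v^TY_b(\sigma)v/\sigma$ as $\sigma\to0$ is the capacitor form of the shorted network, minimized over all potentials except those of the wheel's five vertices. By A1, its coefficient of $u_1u_2$ is non-positive. On the other hand, Lemma 8 shows that this limit is

$$\big(1-\tfrac12b'(0)\big)\|v\|^2-\delta(u_1-u_2)^2.$$

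As the two vertices are non-adjacent, the coefficient of $u_1u_2$ is $2\delta>0$. This is a contradiction.

**Part 2.** Suppose $bS_\tau$ has an RLC realization. On the interval $2/\tau\le\sigma\le\tau/2$ we have $\theta(\sigma)\ge1$, so (2) gives $|b(\sigma)|\le5/6$.

Let $b$ have zeros $\zeta_1,\ldots,\zeta_d$. For $\sigma>0$,

$$1\ge|b(\sigma)|=\prod_k\left|\frac{\sigma-\zeta_k}{\sigma+\bar\zeta_k}\right|\ge\prod_k\frac{\big|\sigma-|\zeta_k|\big|}{\sigma+|\zeta_k|}.$$

Consequently,

$$2\ln\frac\tau2\,\ln\frac65\le\int_0^\infty\ln\frac1{|b(\sigma)|}\,\frac{d\sigma}\sigma\le d\int_0^\infty\ln\left|\frac{\sigma+1}{\sigma-1}\right|\frac{d\sigma}\sigma=\frac{\pi^2d}2.$$

By A6, the network contains at least $\deg\det(bS_\tau)=2d+2$ energy storage elements. The result follows because $8\pi^{-2}\ln(6/5)>1/7$. ∎

## VII. Conclusions

The absence of transformers constrains a multiport at every point of the positive real axis. We showed that a scalar all-pass factor removes all of these constraints, without additional loss, whenever the values at zero and infinity are interior to the set realized by resistor networks. For lossless multiports and balanced networks, we found the exact conditions at these two points. The central observation is that a suitable all-pass factor makes the residues of the admittance almost diagonal on average over narrow bands, and each band can then be realized as a whole.

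The price is again paid in energy storage elements. Five suffice for a biquadratic minimum function [2], whereas no fixed number suffices for two-ports of degree two, even up to an all-pass factor. We have not determined the additional conditions needed at general boundary points of $\mathcal R_n$, nor have we addressed the description of $\mathcal R_n$ itself.

## Appendix: Background results

**A1.** For $s=\sigma>0$, each element has a positive admittance. The *form* $\mathcal E(u)$ of a network is the sum, over its elements, of the admittance times the squared potential difference. By Dirichlet's principle, when $Y$ exists, $v^TY(\sigma)v$ is the minimum of $\mathcal E$ over potentials with port voltages $v$. In all cases,

$$\tfrac12x^T(I+S(\sigma))x=\max_u\big(2x^TR^{-1/2}v-v^TR^{-1}v-\mathcal E(u)\big),$$

where $v$ denotes the port voltages of $u$. Letting $\sigma\to0$ shows that $S(0)$ is the scattering matrix obtained by shorting the inductors and opening the capacitors (cf. [2, Appendix B]). At infinity, the roles are exchanged.

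Minimizing over the potential of an internal vertex is the star-mesh transformation. It again yields a non-negative combination of squared potential differences. Since all responses are rational, identities between them need only be checked for $s>0$.

**A2.** In a balanced network, every potential is the sum of a part which the symmetry negates and a part which it preserves. These are the *differential mode* and the *common mode*. The form $\mathcal E$ is the sum of its values on the two parts, and the port voltages depend only on the first. So the admittance is determined by the differential form, and admittances add when balanced networks are connected in parallel. The common-mode circuit is obtained by identifying each vertex with its image.

In the differential mode, each exchanged pair of vertices has potentials $\pm u_k/2$, and fixed vertices have potential zero. An element and its image contribute a non-negative multiple of $y(s)(u_k\pm u_l)^2$ or $y(s)u_k^2$, where $y$ is $1$, $s$ or $1/s$. Conversely, the first term is realized by two elements of admittance $2y$, and the second by one element of admittance $y$ across a pair. By A3, the differential forms of balanced networks are therefore exactly the forms $u^T(G+sC+\Gamma/s)u$ with $G$, $C$ and $\Gamma$ dominant (cf. [7]).

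**A3.** A real symmetric matrix $M$ is dominant if and only if its form is a non-negative combination of terms $(u_k\pm u_l)^2$ and $u_k^2$. Explicitly,

$$u^TMu=\sum_{k<l}|M_{kl}|\big(u_k+\operatorname{sgn}(M_{kl})u_l\big)^2+\sum_k\Big(M_{kk}-\sum_{l\ne k}|M_{kl}|\Big)u_k^2.$$

So the kernel of an irreducible dominant matrix is either zero or spanned by a vector with entries $\pm1$. Dominance passes to principal submatrices and to Schur complements, and hence is preserved by minimizing over a variable.

**A4.** If an RLC network has a lossless scattering matrix, then it dissipates no power in the sinusoidal steady state. Its resistors therefore carry no current (cf. [2, Lemma 9]), and they can be deleted without changing the scattering matrix.

**A5.** A symmetric PR matrix, not necessarily rational, has a unique representation of the form (11), in which the measure need not be finitely supported. The measure is recovered by Stieltjes inversion. It has density $\frac2\pi\Re(Y(j\omega))$ on any interval of $(0,\infty)$ to which $Y$ extends continuously. If a sequence of such matrices converges on a disc in the right half plane, then it converges throughout the half plane, and its measures converge vaguely on $(0,\infty)$ to the measure of the limit [15, Ch. II]. Their restrictions to an interval with endpoints in $(0,\infty)$ converge weakly, provided the limit has no mass at the endpoints. The matrix statements follow from the scalar ones by polarization.

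**A6.** We use the following classical theorems.

1. Every nonzero PR rational function is the admittance of an RLC one-port [1], and of an LC one-port if it is lossless (Foster's theorem).
2. If a rational $n\times n$ matrix $\Phi=\Phi^\sim$ is bounded and positive semidefinite on the imaginary axis, then $\Phi=W^\sim W$ for some rational $n\times n$ matrix $W$ [16].
3. Every symmetric BR matrix is the upper left block of a symmetric lossless matrix [5]. This follows by extracting the resistors from a realization with transformers.
4. A network contains at least as many energy storage elements as the McMillan degree of its scattering matrix. For a lossless matrix, this is the degree of its determinant [5].
5. A graph without isolated vertices which has the same circuits as a simple 3-connected graph, on the same set of edges, is isomorphic to it by a map preserving the edge labels [17].
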